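# The extreme value limit is the worst case for the mean of Flajolet–Martin registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aletti builds confidence intervals for the number $F_0$ of distinct objects in a stream from the mean of the registers of a Flajolet–Martin sketch. He observes that his Chernoff bounds are those of the Gumbel limit $F_0\to\infty$. We ask whether this limit is the worst case for the error probabilities themselves. For any number of hash functions and registers, we prove that the mean has a log-concave density and a monotone likelihood ratio, and that the distance between any two of its quantiles increases with $F_0$ to its Gumbel value. It follows that the Gumbel quantile of level $\varepsilon e^{-\varepsilon}$ gives a one-sided error at most $\varepsilon$ for every $F_0\ge1$. When the half-widths exceed an absolute constant divided by the number of registers, the coverage decreases with $F_0$, so the confidence coefficient is exactly the Gumbel probability.

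## 1. Introduction

A Flajolet–Martin sketch [10] estimates the number $F_0$ of distinct objects in a stream from a small array of registers. In the version considered here, a hash function sends each object to one register and gives it a random value, and each register retains its largest value. This splitting of the stream, called *stochastic averaging*, makes updates cheap. It also makes the registers dependent, and leaves many of them empty when $F_0$ is small. A confidence interval has to cope with both effects.

***State of the art.*** LogLog [7], HyperLogLog [9] and their continuous relatives [4, 12] were first analyzed through their moments as $F_0\to\infty$. Lumbroso [20] obtained a limit law. Clifford and Cosma [6] gave an exact Gamma pivot when each register has its own hash function, that is, without stochastic averaging.

With stochastic averaging, the finite-sample guarantees known to us rest on moment or Chernoff inequalities. Łukasiewicz and Uznański [19] bound the error of a geometric mean estimator with constant probability. Gerin [11] proves Chernoff bounds for the harmonic mean at every $F_0$, one of which has a correction term that makes it void at small cardinalities.

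The closest work is by Aletti [1]. He expresses the expected mean of the registers through a special function $\mathbb h_p$, and proposes intervals whose width on the scale of $\mathbb h_p$ does not depend on $F_0$. The widths come from the Chernoff bound for a mean of Gumbel variables.

***Original contribution.*** The connection with extreme value theory in [1] concerns only moment generating functions. Can the Chernoff bound be dropped, and the Gumbel law itself be used at every finite $F_0$? We answer with three results.

- The law of the mean spreads out monotonically towards its Gumbel limit, in the dispersive order (Theorem 4.1).
- Gumbel quantiles are valid for every sketch size, level and cardinality after a small explicit correction. A guaranteed error of $2.5\%$, for instance, is obtained from a nominal error of $2.438\%$ (Theorem 4.2).
- Outside a central window, whose width is inversely proportional to the number of registers, no correction is needed. There the Gumbel quantiles are the smallest valid half-widths (Theorem 4.3).

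For a large sketch at the $95\%$ level, the width of the interval in [1] is reached with $47\%$ fewer registers.

The main difficulty is log-concavity. Under stochastic averaging each register has an atom at zero, and so does their sum if $F_0$ is replaced by a Poisson variable. The sum is log-concave given the occupancy numbers, but mixing does not preserve this property in general. We prove it through a triangular system of differential equations that does not involve the number of registers.

Theorem 4.3 is in the spirit of Hoeffding's comparison of Bernoulli sums with the binomial law [13]. It also resembles Pinelis's monotonicity theorem for centred Gamma tails [21], which corresponds formally to infinitely many registers.

***Organization of the paper.*** Section 2 fixes the notation, and Section 3 studies one hash function. The main results are in Section 4. Section 5 compares the resulting widths with earlier ones. Two longer proofs are in the Supplementary Material, after the references.

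## 2. Parameters and statistics

We use the model of [1]. There are $c_0$ hash functions (*columns*), each with $m=2^{r_0}$ registers (*rows*). Put
$$n=F_0\ge1,\qquad a_0=mc_0,\qquad p=1/m,\qquad q=1-p,\qquad \lambda_0=\log 2 .$$
The proofs work for every integer $m\geq1$.

In each column, each distinct object receives a uniform row and an exponential value of rate $\lambda_0$. All these variables are independent. The register $\bar Y_{rc}$ is the largest value in row $r$ of column $c$, and is $0$ if that row is empty. The mean of the $a_0$ registers is $\bar{\mathcal Y}$. As shown in [1], $\lambda_0\mathbb E\bar{\mathcal Y}=\mathbb h_p(n)$, where
$$\mathbb h_p(x)=\int_0^1\frac{1-(1-p+pt)^x}{1-t}\,dt,\qquad\text{so that}\qquad \mathbb h_p(n)=\sum_{j=1}^n\frac{1-q^j}{j}.$$
With $\mathbb h_p^{-1}(y)=0$ for $y<0$, the intervals under study are
$$I=\Big[\mathbb h_p^{-1}(\lambda_0\bar{\mathcal Y}-h_d),\ \mathbb h_p^{-1}(\lambda_0\bar{\mathcal Y}+h_u)\Big].\tag{1}$$

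Let $G_1,\dots,G_{a_0}$ be independent, with distribution function $\exp(-e^{-x})$, and let $\gamma$ be Euler's constant. Define
$$T_n=a_0\lambda_0\bar{\mathcal Y},\qquad X_n=T_n-a_0\mathbb h_p(n),\qquad W=\sum_{i=1}^{a_0}(G_i-\gamma).$$
Then $F_0$ lies below $I$ exactly when $X_n>a_0h_d$, and above $I$ exactly when $X_n<-a_0h_u$.

The algorithm of [1] stores each value with a mantissa of $z_0$ bits. If empty registers are read as $0$, the mean $\mathcal Y$ of the stored registers satisfies $0\le\lambda_0(\mathcal Y-\bar{\mathcal Y})\le2^{-z_0}$. Hence the computable interval
$$\Big[\mathbb h_p^{-1}(\lambda_0\mathcal Y-2^{-z_0}-h_d),\ \mathbb h_p^{-1}(\lambda_0\mathcal Y+h_u)\Big]\tag{2}$$
contains $I$, and inherits every lower bound on its coverage.

We write $X\le_{\rm disp}X'$ when the difference of the quantile functions, $F_{X'}^{-1}-F_X^{-1}$, is nondecreasing. This *dispersive order* is unaffected by translations. We use two classical facts [16, 23].

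**(F1)** A convolution of log-concave densities is log-concave.

**(F2)** If $B$ has a log-concave density and is independent of $X$, then the law of $X$ given $X+B=s$ is stochastically increasing in $s$. In particular, if the ratio of two densities is monotone, it remains so after both are convolved with the density of $B$.

Finally, $e_\theta$ denotes the exponential density of mean $\theta$.

## 3. Mathematical analysis of one hash function

Consider one column, and multiply its values by $\lambda_0$. Sort them as $x_1>\dots>x_n$, and put $x_{n+1}=0$. By Rényi's representation [22], $x_j-x_{j+1}=E_j/j$, with $E_j$ independent standard exponential variables.

Let $K_j$ be the number of different rows among the $j$ objects of largest value. Rows are independent of values, so $(K_j)$ is independent of $(E_j)$. It is the coupon collector chain: $K_1=1$, and the chain moves from $k$ to $k+1$ with probability $1-k/m$ and stays at $k$ otherwise. A level between $x_{j+1}$ and $x_j$ is exceeded by exactly $K_j$ registers. Integrating over the level gives the following representation.

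**Lemma 3.1.** *The rescaled sum of the registers of a column and its number of nonempty registers are jointly distributed as $(S_n,K_n)$, where*
$$S_n=\sum_{j=1}^n\frac{K_jE_j}{j}.$$

Write the joint density of $(S_n,K_n)$ at $(s,k)$ as $\frac{n!}{m^n}\binom mk b_{n,k}(s)$. Given $K_n=k$, the last summand has density $e_{k/n}$. Conditioning on $K_{n-1}$ therefore gives
$$b_{n,k}'=-\frac nk\,b_{n,k}+b_{n-1,k}+b_{n-1,k-1},\tag{3}$$
with $b_{1,1}(s)=e^{-s}$ and $b_{n,k}(0)=0$ for $n\ge2$. Here $b_{n,k}=0$ unless $1\le k\le n$. The system does not involve $m$, and we take it as the definition of $b_{n,k}$ for all $1\le k\le n$. These functions are positive for $s>0$. The density of $S_n$ is
$$f_n=\frac{n!}{m^n}\sum_{k=1}^{\min(n,m)}\binom mk b_{n,k}.\tag{4}$$

*Guiding example.* For two objects, $b_{2,1}=e^{-s}(1-e^{-s})$ and $b_{2,2}=se^{-s}$. Thus $e^sf_2(s)=qs+2p(1-e^{-s})$. This function is concave, so $f_2$ is log-concave for every $m$.

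To treat all $n$, put
$$\xi_{n,k}=\frac{b_{n-1,k}}{b_{n,k}},\qquad \rho_{n,k}=\frac{b_{n-1,k-1}}{b_{n,k}},\qquad L_{n,k}=\frac{b_{n,k}'}{b_{n,k}}=\xi_{n,k}+\rho_{n,k}-\frac nk .\tag{5}$$
Note that $\xi_{n,n}=\rho_{n,1}=0$. The next lemma is proved in Section A.

**Lemma 3.2.** *The following inequalities hold on $(0,\infty)$.*

(a) *$\xi_{n,k}\le\xi_{n-1,k-1}$ for $2\le k\le n$, and $\rho_{n,k}\le\rho_{n-1,k}$ for $1\le k\le n-1$.*

(b) *$L_{n,k}\ge L_{n-1,k}$ for $1\le k\le n-1$.*

(c) *$L_{n,k}\ge L_{n,k-1}$ for $2\le k\le n$.*

**Lemma 3.3.** *The law of $K_n$ given $S_n=s$ is stochastically increasing in $s$. The ratio $f_{n-1}/f_n$ is nonincreasing for $n\ge2$. The density $f_n$ is log-concave.*

*Proof.* By (c), each ratio $b_{n,k}/b_{n,k-1}$ is nondecreasing. This gives the first claim. We will use the following consequence:

$(*)$ if $\omega_k(s)$ is nonincreasing in both $k$ and $s$, then $\mathbb E[\omega_{K_n}(s)\mid S_n=s]$ is nonincreasing in $s$.

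By (b), $\xi_{n,k}$ is nonincreasing in $s$. By (5), (b) and (a),
$$\xi_{n+1,k}-\xi_{n,k}\ \ge\ \frac1k+\rho_{n,k}-\rho_{n+1,k}\ \ge\ \frac1k .$$
We sum this inequality starting from $\xi_{k,k}=0$, and also combine it with $\xi_{n+1,k}\le\xi_{n,k-1}$. This gives, respectively,
$$\xi_{n,k}\ge\frac{n-k}{k}\quad(k\ge1),\qquad\qquad \xi_{n,k-1}-\xi_{n,k}\ge\frac1k\quad(k\ge2).\tag{6}$$
Since $f_{n-1}/f_n=\frac mn\,\mathbb E[\xi_{n,K_n}(s)\mid S_n=s]$, the second claim follows from $(*)$.

For the last claim, differentiate (4) using (3) and $\binom mk+\binom m{k+1}=\frac{m+1}{k+1}\binom mk$. We obtain
$$\frac{f_n'(s)}{f_n(s)}=\mathbb E[\omega_{K_n}(s)\mid S_n=s],\qquad \omega_k=\frac{m+1}{k+1}\,\xi_{n,k}-\frac nk .$$
Each $\omega_k$ is nonincreasing in $s$. For $2\le k\le\min(n,m)$ we have $m+1\ge k+1$, so (6) yields
$$\begin{aligned}\omega_{k-1}-\omega_k&=\frac{m+1}{k+1}\Big(\frac{\xi_{n,k-1}}k+\xi_{n,k-1}-\xi_{n,k}\Big)-\frac n{k(k-1)}\\&\ge\frac{n-k+1}{k(k-1)}+\frac1k-\frac n{k(k-1)}=0 .\end{aligned}$$
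By $(*)$, $f_n'/f_n$ is nonincreasing. ∎

## 4. Confidence intervals for $F_0$

**Theorem 4.1.** *Fix any $m,c_0\ge1$. The variables $T_n$ have log-concave densities, with a monotone likelihood ratio in $n$. Moreover $X_n\to W$ in law, and*
$$X_1\le_{\rm disp}X_2\le_{\rm disp}X_3\le_{\rm disp}\cdots\le_{\rm disp}W .$$

*Proof.* Log-concavity follows from Lemma 3.3 and (F1).

For $n\geq2$, we pass from $T_{n-1}$ to $T_n$ by adding an object to one column at a time. Each such *insertion* replaces
$$T^-=S_{n-1}+B\qquad\text{by}\qquad T=S_n+B=T^-+K_nE_n/n .$$
Here $B$ is the sum over the other columns, each holding $n-1$ or $n$ objects. It is independent of $(K_j,E_j)_j$, and is log-concave, or zero if $c_0=1$.

Let $f$ be the density of $T$, which is log-concave and positive on $(0,\infty)$. By Lemma 3.3 and (F2), the density of $T^-$ divided by $f$ is nonincreasing. This proves the likelihood ratio claim. The same two results show that
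$$\kappa(u)=\mathbb E[K_n/n\mid T=u]$$
is nondecreasing.

**First step: one insertion.** Given $(T^-,K_n)$, the increment $T-T^-$ is exponential with mean $K_n/n$. Its survival function is therefore $K_n/n$ times its density. Hence
$$\mathbb P(T^-\le u<T)=\kappa(u)f(u),\qquad u>0.\tag{7}$$
Define $\Delta(u)>0$ by $\mathbb P(T\le u+\Delta(u))=\mathbb P(T^-\le u)$. By (7),
$$\int_0^{\Delta(u)}\frac{f(u+y)}{f(u)}\,dy=\kappa(u).$$
The integrand is positive and nonincreasing in $u$, and the right side is nondecreasing. So $\Delta$ is nondecreasing, which means that $T^-\le_{\rm disp}T$. This step is a version, for a dependent increment, of a theorem of Lewis and Thompson [17].

**Second step: the limit.** For fixed $y_1,\dots,y_m$ and large $n$,
$$\mathbb P\big(\lambda_0\bar Y_{rc}\le y_r+\log(np)\ \text{for all }r\big)=\Big(1-\frac1n\sum_re^{-y_r}\Big)^n\longrightarrow\prod_r\exp(-e^{-y_r}).$$
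The columns are independent and $\mathbb h_p(n)-\log(np)\to\gamma$. Thus $X_n\to W$ in law. Since $W$ has a positive density, the quantiles converge, and the dispersive order passes to the limit. ∎

**Theorem 4.2.** *Let $\varepsilon_+,\varepsilon_-\in(0,1)$, and choose $h_d,h_u$ such that*
$$\mathbb P(W>a_0h_d)\le\varepsilon_+e^{-\varepsilon_+},\qquad \mathbb P(W<-a_0h_u)\le\varepsilon_-e^{-\varepsilon_-}.$$
*Then, for every $n\ge1$,*
$$\mathbb P(X_n>a_0h_d)\le\varepsilon_+,\qquad \mathbb P(X_n<-a_0h_u)\le\varepsilon_- .\tag{8}$$
*In particular, the intervals (1) and (2) cover $F_0$ with probability at least $1-\varepsilon_+-\varepsilon_-$. Conversely, (8) can hold for all $n$ only if $\mathbb P(W>a_0h_d)\le\varepsilon_+$ and $\mathbb P(W<-a_0h_u)\le\varepsilon_-$.*

*Proof.* By Theorem 4.1, we may take $X_n=\phi(W)$, where $\phi=F_{X_n}^{-1}\circ F_W$ is nondecreasing and $1$-Lipschitz. Write $\varepsilon=\varepsilon_+$. Let $z$ satisfy $\mathbb P(W>z)=\varepsilon$, and put $d=\mathbb E(W-z)_+$. Both $X_n$ and $W$ are centred, so
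$$\phi(z)=\mathbb E[\phi(z)-\phi(W)]\le\mathbb E(z-W)_+=z+d .$$
Therefore $\mathbb P(X_n>z+d)\le\varepsilon$.

We now use the argument behind the Barlow–Marshall bound [2]. By (F1), $W$ is log-concave. So $g(y)=-\log\mathbb P(W>z+y\mid W>z)$ is convex on $[0,\infty)$, with $g(0)=0$. Given $W>z$, the variable $W-z$ has mean $d/\varepsilon$, and $g(W-z)$ is standard exponential. Jensen's inequality gives $g(d/\varepsilon)\le1$, and convexity gives $g(d)\le\varepsilon$.

Thus $\mathbb P(W>z+d)\ge\varepsilon e^{-\varepsilon}$, so $a_0h_d\ge z+d$. This proves the first bound in (8). The second follows by applying the argument to $-X_n$ and $-W$. The converse follows by letting $n\to\infty$. ∎

The factors $e^{-\varepsilon_\pm}$ can be removed outside a narrow central window.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $m,c_0\ge1$ and $x\ge C$, both $\mathbb P(X_n>x)$ and $\mathbb P(X_n<-x)$ are nondecreasing in $n$. Consequently, if $h_d,h_u\ge C/a_0$, the coverage of (1) is nonincreasing in $F_0$, and*
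$$\inf_{F_0\ge1}\mathbb P(F_0\in I)=\mathbb P(-a_0h_u\le W\le a_0h_d).$$
*When $m=1$, the conditions $h_d\ge0$ and $h_u\ge1/a_0$ suffice.*

The proof is in Section B. It locates the point where the centred distribution functions of $T^-$ and $T$ cross.

Half-widths used in practice have order $a_0^{-1/2}$, which is much larger than $1/a_0$. More precisely, fix $\varepsilon_0<1/2$. By the central limit theorem, once $a_0$ exceeds a number depending only on $\varepsilon_0$, the uncorrected Gumbel quantiles give (8) for all $\varepsilon_\pm\le\varepsilon_0$ and all $F_0$.

A window of order $1/a_0$ is necessary. For $c_0=n=1$ and $0\le x<1-\log2$, we have $\mathbb P(X_1<-x)=1-e^{x-1}>1/2$, whereas $\mathbb P(W<-x)\to1/2$ as $m\to\infty$.

### 4.1. Connection with the Chernoff bounds

The proof in [1] bounds the deviations of $\bar{\mathcal Y}$ from its conditional mean given the occupancy numbers. The interval, however, is centred at the unconditional mean. The two means differ in general when $m>1$, and Theorem 4.1 supplies the step between them.

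In the coupling above, $X_n$ and $W-X_n$ are nondecreasing functions of $W$, and the latter is centred. Convexity and Chebyshev's association inequality give, for $t<1$,
$$\big(\Gamma(1-t)e^{-\gamma t}\big)^{a_0}=\mathbb Ee^{tW}\ \ge\ \mathbb Ee^{tX_n}+\mathbb E\big[te^{tX_n}(W-X_n)\big]\ \ge\ \mathbb Ee^{tX_n}.$$
So the one-sided Chernoff bounds stated in [1] for $\bar{\mathcal Y}$ do hold.

## 5. Asymptotic discussion and computational aspects

The half-widths depend only on $a_0$ and the level, and not on how $a_0$ is split into rows and columns. They can be computed before the stream starts, from the inversion formula
$$\mathbb P(W>x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Big(e^{-it(x+a_0\gamma)}\,\Gamma(1-it)^{a_0}\Big)\frac{dt}t .$$

Let $\varepsilon$ be the error on each side, and let $z(\varepsilon)$ be the upper standard normal quantile. Measure half-widths in units of $\pi/\sqrt{6a_0}$, and let $a_0\to\infty$. The Chernoff half-width tends to $\sqrt{2\log(1/\varepsilon)}$. The sufficient and the necessary half-widths of Theorem 4.2 tend to $z(\varepsilon e^{-\varepsilon})$ and $z(\varepsilon)$.

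| Two-sided level | Chernoff [1] | Theorem 4.2 | Optimum (Theorem 4.3) | Registers saved by Theorem 4.2 |
|---|---|---|---|---|
| 90% | 2.448 | 1.669 | 1.645 | 53% |
| 95% | 2.716 | 1.971 | 1.960 | 47% |
| 99% | 3.255 | 2.578 | 2.576 | 37% |

Optimality here refers to intervals of the form (1). The harmonic mean has a smaller asymptotic variance, by a factor $6/\pi^2$. As $F_0\to\infty$ and then $a_0\to\infty$, the bounds of [11, Proposition 11] for its continuous version give relative half-widths $2.45$, $2.72$ and $3.26$, in units of $a_0^{-1/2}$. Theorem 4.2 gives $2.14$, $2.53$ and $3.31$. It is thus shorter at the first two levels and slightly longer at the third.

## 6. Conclusions

The mean of the registers is never more dispersed than its extreme value limit, whatever the number of empty registers and the dependence caused by stochastic averaging. The limit law therefore gives finite-sample confidence intervals, and it gives their exact confidence coefficient outside a window of the smallest possible order.

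We have not computed the constant $C$ for $m>1$. For a given sketch, the fully explicit guarantee is that of Theorem 4.2. We do not know whether the thresholds $0$ and $1/a_0$ found for $m=1$ hold for every $m$.

# Supplementary Material

## A. Proof of Lemma 3.2

By induction from (3), each $b_{n,k}$ is an entire function, and
$$b_{n,k}(s)=\frac{s^{n-1}}{(k-1)!\,(n-k)!}\,(1+O(s))\qquad(s\to0).$$
Hence, near $0$,
$$\xi_{n,k}=\frac{n-k}s+O(1),\qquad\rho_{n,k}=\frac{k-1}s+O(1),\qquad L_{n,k}=\frac{n-1}s+O(1).$$

All three parts use the following **comparison principle**. Suppose that $u\in C^1(0,\infty)$ is bounded below near $0$ and satisfies $u'\ge-gu$. Suppose also that $g$ is continuous, with $g(s)=c/s+O(1)$ near $0$ for some $c>0$. Then $u\ge0$. Indeed, $u(s)\exp\int_1^sg$ is nondecreasing, and its lower limit at $0$ is nonnegative.

### A.1. Proof of (a)

We use induction on $n$. The inequality for $\xi$ at $k=n$, and that for $\rho$ at $k=1$, read $0\le0$. This also settles $n=2$. For $2\le k\le n-1$, put
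$$u=\log\frac{b_{n,k}\,b_{n-2,k-1}}{b_{n-1,k}\,b_{n-1,k-1}} .$$
Then $u(0+)=0$, $\xi_{n,k}=e^{-u}\xi_{n-1,k-1}$ and $\rho_{n,k}=e^{-u}\rho_{n-1,k}$. So it suffices to show that $u\ge0$.

Let $g=\xi_{n-1,k-1}+\rho_{n-1,k}$. By (5),
$$u'=\frac1{k-1}-\frac1k+(e^{-u}-1)g+(\xi_{n-2,k-1}-\xi_{n-1,k})+(\rho_{n-2,k-1}-\rho_{n-1,k-1}).$$
The last two brackets are nonnegative by induction, and $e^{-u}-1\ge-u$. Thus $u'\ge-gu$, and the comparison principle applies.

### A.2. Proof of (b) and (c)

Put
$$A_{n,k}=L_{n,k}-L_{n-1,k},\qquad B_{n,k}=L_{n,k}-L_{n,k-1},\qquad R_{n,k}=\xi_{n,k}+\rho_{n,k}.$$
We prove $A_{n,k}\ge0$ and $B_{n,k}\ge0$ together, by induction on $n$. There is nothing to prove for $n=1$. Differentiating (5) gives
$$L_{n,k}'=\xi_{n,k}(L_{n-1,k}-L_{n,k})+\rho_{n,k}(L_{n-1,k-1}-L_{n,k}).\tag{A.1}$$
Here and below, a term with an index out of range has coefficient zero and is omitted.

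Subtracting (A.1) at $(n-1,k)$ from (A.1) at $(n,k)$, we get
$$A_{n,k}'=-R_{n,k}A_{n,k}+(\rho_{n-1,k}-\rho_{n,k})B_{n-1,k}+\xi_{n-1,k}A_{n-1,k}+\rho_{n-1,k}A_{n-1,k-1}.$$
The last three terms are nonnegative, by (a) and induction. Since $A_{n,k}=1/s+O(1)$ near $0$, the comparison principle gives $A_{n,k}\ge0$.

Now let $2\le k\le n$. By induction, $L_{n-1,j}$ is nondecreasing in $j$. So (A.1) gives
$$L_{n,k}'\ge-R_{n,k}(A_{n,k-1}+B_{n,k}),\qquad L_{n,k-1}'\le-R_{n,k-1}A_{n,k-1}.$$
By (5), $R_{n,k}-R_{n,k-1}=B_{n,k}-\frac n{k(k-1)}$. Therefore
$$B_{n,k}'\ge-(R_{n,k}+A_{n,k-1})B_{n,k}+\frac{n}{k(k-1)}A_{n,k-1}.$$
The last term is nonnegative, and $B_{n,k}$ is bounded near $0$. The comparison principle gives $B_{n,k}\ge0$. ∎

## B. Proof of Theorem 4.3

In this section, the constants implicit in $O(\cdot)$ are absolute, and $\operatorname{sd}$ denotes standard deviation.

### B.1. Reduction to one crossing point

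Fix an insertion $(T^-,T)$ as in the proof of Theorem 4.1, with $n\ge2$. Call the column that receives the object the first column, and let $K=K_n$ be its number of nonempty registers. Put
$$\mu=\mathbb ET,\quad\sigma^2=\operatorname{Var}T,\quad\delta=\mu-\mathbb ET^-=\frac{\mathbb EK}n,\quad w=\min(n,m),\quad v=c_0w .$$
Since $\mathbb EK=m(1-q^n)$, we have $w/2\le n\delta\le w$, and in particular $\delta\le1$. Since $\kappa$ is nondecreasing, $\operatorname{Cov}(K,T)\ge0$. Thus
$$\beta:=\frac{\delta^2}2+\frac{\operatorname{Cov}(K,T)}n\ \ge\ \frac{\delta^2}2 .$$

By (7), with $\kappa f=0$ on $(-\infty,0]$,
$$D(u):=\mathbb P(T-\delta>u)-\mathbb P(T^->u)=\kappa(u)f(u)-\int_0^\delta f(u+y)\,dy .\tag{B.1}$$
The function $D$ is continuous and has integral zero. It is nonpositive on $(-\infty,0]$ and negative at $0$. Moreover, $D/f$ is nondecreasing on $(0,\infty)$. Hence there is a point $u_0$ with $D\le0$ to its left and $D\ge0$ to its right.

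It suffices to prove that
$$|u_0-\mu|=O(1).\tag{B.2}$$
Indeed, $D(\mu-\delta+x)=\mathbb P(T-\mathbb ET>x)-\mathbb P(T^--\mathbb ET^->x)$. So (B.2) implies that, beyond an absolute constant, no insertion decreases either centred tail. The formula for the infimum then follows from $X_n\to W$.

### B.2. Conditioning on the occupancy numbers

In Sections B.2–B.4 we assume $v\ge8$. Let $\mathbf N=(N_{rc})$ count the objects in each register, and let $J\le v$ be the number of nonempty registers. Given $\mathbf N$, the variable $T$ is a sum of independent exponential variables, with means $1,\frac12,\dots,\frac1{N_{rc}}$ for each register. Let $f_{\mathbf N}$, $\Lambda$ and $V$ be its conditional density, mean and variance. Note that $J\le V\le2J$.

At least four of these means are $\ge1/4$, and exactly $J$ of them equal $1$. The conditional characteristic function is therefore at most $(1+Jt^2/64)^{-2}$ in modulus; use the first fact if $J<4$ and the second otherwise. Fourier inversion gives $\|f_{\mathbf N}^{(i)}\|_\infty=O(J^{-(i+1)/2})$ for $i=1,2$.

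In each column, each of the first $\lceil w/2\rceil$ objects finds an empty register with conditional probability at least $1/2$. So $J$ dominates a binomial variable with at least $v/2$ trials and success probability $1/2$. As $J\geq1$, this gives $\mathbb EJ\ge v/4$ and $\mathbb EJ^{-3}=O(v^{-3})$. Hence
$$\mathbb E\|f'_{\mathbf N}\|_\infty^2=O(v^{-2}),\qquad\mathbb E\|f''_{\mathbf N}\|_\infty^2=O(v^{-3}).\tag{B.3}$$

Let $g$ be the density of a sum of independent exponential variables with means $\theta_j$. Laplace transforms show that $sg(s)=\sum_j\theta_j(g*e_{\theta_j})(s)$, and that
$$g*e_\theta-g=-\theta\,(g*e_\theta)' .\tag{B.4}$$
Together these give
$$\Big(s-\sum_j\theta_j\Big)g(s)=-\sum_j\theta_j^2\,(g*e_{\theta_j})'(s).\tag{B.5}$$
Take $g=f_{\mathbf N}$ and apply (B.4) once more. Since $\sum_j\theta_j^3\le2v$,
$$(s-\Lambda)f_{\mathbf N}(s)=-Vf_{\mathbf N}'(s)+O\big(v\|f_{\mathbf N}''\|_\infty\big).\tag{B.6}$$

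### B.3. A covariance identity

Consider one column, with $\nu\in\{n-1,n\}$ objects and occupancy numbers $N_1,\dots,N_m$. For each $j\ge1$, the indicators $1\{N_r\ge j\}$ have nonpositive covariances [14], and their sum is at most $w$. The variance of that sum is thus at most $w$. By Minkowski's inequality, any function $g$ satisfies
$$\operatorname{sd}\Big(\sum_rg(N_r)\Big)\le\sqrt w\,\sum_{j=1}^\nu|g(j)-g(j-1)| .\tag{B.7}$$

For $0\le t<1$, let $U_t=\sum_r(1-t^{N_r})/(1-t)$. Then $U_0$ counts the nonempty registers of the column, and $\int_0^1U_t\,dt$ is its contribution to $\Lambda$. We represent covariances with $U_t$ by solving the binomial Stein equation [8], in the spirit of [5]. For $0\le j<\nu$, put
$$\chi_t(j)=\int_0^1\big(t+yq(1-t)\big)^j\big(1-yp(1-t)\big)^{\nu-1-j}\,dy,$$
and set $\chi_t(\nu)=0$. The first base is at most the second, so $\chi_t$ is nonincreasing, with values in $[0,1]$. For the first column, $\chi_0(0)=\delta$.

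Integrating the $y$-derivative of $(t+yq(1-t))^N(1-yp(1-t))^{\nu-N}$ gives
$$qN\chi_t(N-1)-p(\nu-N)\chi_t(N)=\frac{(1-p+pt)^\nu-t^N}{1-t}.\tag{B.8}$$

Let $r_i$ be the row of object $i$. A superscript $-i$ means that this object is removed from the column. Define
$$\eta_i=\sum_r\big(1\{r_i=r\}-p\big)\chi_t(N_r^{-i}),\qquad\tau_t=\sum_{i=1}^\nu\frac{\eta_i}{N_{r_i}} .$$
By (B.8), $\sum_i\eta_i=U_t-\mathbb EU_t$. Each $\eta_i$ has mean zero given all the other row choices. So, for any function $\Phi$,
$$\operatorname{Cov}(U_t,\Phi(\mathbf N))=\sum_i\mathbb E\big[\eta_i\big(\Phi(\mathbf N)-\Phi(\mathbf N^{-i})\big)\big].$$
For $\Phi=\Lambda$ the difference is $1/N_{r_i}$. For $\Phi=f_{\mathbf N}(s)$ it is $-f_{\mathbf N}'(s)/N_{r_i}$, by (B.4). Therefore
$$\operatorname{Cov}(U_t,\Lambda)=\mathbb E\tau_t,\qquad\operatorname{Cov}(U_t,f_{\mathbf N}(s))=-\mathbb E[\tau_tf_{\mathbf N}'(s)].\tag{B.9}$$

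Since $|\eta_i|\le1$, we have $|\tau_t|\le w$. Grouping the objects by row gives
$$\tau_t=\sum_{r:\,N_r>0}\big(q\chi_t(N_r-1)+p\chi_t(N_r)\big)-p\,U_0\sum_r\chi_t(N_r).$$
Apply (B.7) to the first sum. For the product, combine (B.7) with the inequality $\operatorname{sd}(XY)\le\|X\|_\infty\operatorname{sd}Y+\|Y\|_\infty\operatorname{sd}X$. Each part contributes at most $2\chi_t(0)\sqrt w$, so
$$\operatorname{sd}\tau_t\le4\chi_t(0)\sqrt w .\tag{B.10}$$

### B.4. Proof of (B.2) for large $v$

Let $\tau$ be the sum of $\int_0^1\tau_t\,dt$ over all columns. By (B.9), $\mathbb E\tau=\operatorname{Var}\Lambda\le v$. Thus
$$\mathbb E(V+\tau)=\sigma^2\in[v/4,\,3v].$$
By (B.7), (B.10) and the independence of the columns, $\operatorname{sd}(V+\tau)=O(\sqrt v)$.

Take expectations in (B.6) and add $\operatorname{Cov}(\Lambda,f_{\mathbf N}(s))$. Using (B.9), (B.3) and the Cauchy–Schwarz inequality, we obtain, uniformly in $s$,
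$$(s-\mu)f(s)=-\mathbb E[(V+\tau)f_{\mathbf N}'(s)]+O(v^{-1/2})=-\sigma^2f'(s)+O(v^{-1/2}).\tag{B.11}$$

Next, apply (B.9) to the first column with $t=0$. It gives $\mathbb E\tau_0=\operatorname{Cov}(K,T)$ and
$$\kappa(s)f(s)=\frac1n\mathbb E[Kf_{\mathbf N}(s)]=\delta f(s)-\frac1n\mathbb E[\tau_0f_{\mathbf N}'(s)].$$

The Efron–Stein inequality [3, Section 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th one. We apply it to the rows of the first column. By (B.4) and (B.3),
$$\mathbb E\operatorname{Var}\big(f_{\mathbf N}'(s)\mid\text{other columns}\big)\le\mathbb E\sum_i\frac{f_{\mathbf N}''(s)^2}{N_{r_i}^2}=O(wv^{-3}).$$
The variable $\tau_0$ depends only on the first column, and $\operatorname{sd}\tau_0\le4\delta\sqrt w$. Since $w/n\le2\delta$,
$$\frac1n\operatorname{Cov}\big(\tau_0,f_{\mathbf N}'(s)\big)=O(\delta^2v^{-3/2}).$$

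Taylor's formula and (B.3) give
$$\int_0^\delta f(s+y)\,dy=\delta f(s)+\frac{\delta^2}2f'(s)+O(\delta^2v^{-3/2}).$$
Substituting in (B.1), we find $D(s)=-\beta f'(s)+O(\beta v^{-3/2})$. Together with (B.11), this yields an absolute constant $C_1$ such that
$$\Big|\frac{\sigma^2}{\beta}D(s)-(s-\mu)f(s)\Big|\le\frac{C_1}{\sqrt v}\qquad\text{for all }s.\tag{B.12}$$

Every log-concave density satisfies $f(\mu)\ge1/(8\sigma)$ [18, Lemma 5.5]. Here this gives $f(\mu)\geq 1/(14\sqrt v)$. Also $\|f'\|_\infty=O(1/v)$, by (B.3). So there is an absolute $v_0\geq 8$ such that $f(\mu\pm21C_1)\ge1/(20\sqrt v)$ whenever $v\ge v_0$. For such $v$, (B.12) gives
$$D(\mu-21C_1)<0<D(\mu+21C_1),$$
and hence $|u_0-\mu|\le21C_1$.

### B.5. Proof of (B.2) for $v<v_0$

By (B.1),
$$Q(u):=\int_u^\infty D(s)\,ds=\int_0^\delta(\delta-y)f(u+y)\,dy+\frac1n\operatorname{Cov}\big(K,1\{T>u\}\big).$$
This function vanishes at $\pm\infty$, is nondecreasing up to $u_0$, and is nonincreasing afterwards. Its integral is $\beta$. So $Q/\beta$ is a unimodal probability density with mode $u_0$.

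A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [15]. It therefore suffices to bound
$$\frac1\beta\int(u-\mu)^2Q(u)\,du\ \le\ \sigma^2+1+\frac{2\operatorname{sd}K}{3n\delta^2}\,\big(\mathbb E(T-\mu)^6\big)^{1/2}.\tag{B.13}$$

If $n\le m$, then $\operatorname{sd}K\le n=w^2/n$. Also, $T$ is nonnegative and at most a sum of $v$ standard exponential variables.

If $n>m$, the nonpositive covariances of the indicators of empty registers give $\operatorname{Var}K\le mq^n\le2m^3/n^2$. In this case $a_0=v$ and $T\le_{\rm disp}W$. So $T$ has the law of a $1$-Lipschitz function of a sum of $v$ Gumbel variables.

In both cases $\operatorname{sd}K\le2w^2/n\le8n\delta^2$, and $\mathbb E(T-\mu)^6$ is bounded in terms of $v_0$ alone. Thus (B.13) is $O(1)$, which completes the proof of (B.2).

### B.6. The case $m=1$

We differentiate in a scale parameter and locate a mode, as in [24]. Let $g$ be the density of a sum of at least three independent exponential variables. Let $M$ be its mean, and let $\theta_{\min},\theta_{\max}$ be the smallest and largest means of the summands. We claim that
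$$g'(s)\le0\ \text{ for }s\ge M-\theta_{\min},\qquad g'(s)\ge0\ \text{ for }s\le M-\theta_{\max}.\tag{B.14}$$

Write $g=h*e_{\theta_{\min}}$. By (F2), the logarithmic derivative of $h*e_\theta$ at $s>0$ is nondecreasing in $\theta$. So, if $g'(s)>0$, every derivative on the right of (B.5), applied to $h$, is positive. This forces $s<M-\theta_{\min}$. Factoring out $e_{\theta_{\max}}$ instead proves the second half of (B.14).

For $m=1$ we have $T=T^-+E_n/n$. Here $T^-$ is a sum of independent exponential variables with means in $[1/n,1]$, and it is independent of $E_n$. For $0<\theta\le1/n$, let $g_\theta$ be the density of $T^-$ convolved twice with $e_\theta$. Since
$$\frac{\partial}{\partial\theta}\,\frac{e^{-t\theta}}{1-t\theta}=\frac{\theta t^2e^{-t\theta}}{(1-t\theta)^2},$$
we have
$$\frac{\partial}{\partial\theta}\,\mathbb P\big(T^--\mathbb ET^-+\theta(E_n-1)>x\big)=-\theta\,g_\theta'(\mathbb ET^-+\theta+x).$$
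Apply (B.14) with $M=\mathbb ET^-+2\theta$, $\theta_{\min}=\theta$ and $\theta_{\max}=1$. The derivative is nonnegative for $x\ge0$ and nonpositive for $x\le-1$. Integrating over $0<\theta\le1/n$ proves the last assertion of Theorem 4.3. ∎
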